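# Annealed Sudakov Minoration: Large-deviation Case and the Limits of Covering-number Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering-number generalization bounds involve the expected covering number of a function class on a random sample. This expectation can be dominated by exponentially rare samples, and the classical Sudakov minoration does not control it. We prove that the expected $\ell_1$ covering number at radius $\alpha$ on $N$ i.i.d. points is at most $2\exp(CN\mathcal R^2/\alpha^2)$, where $\mathcal R$ is the expected Rademacher complexity. No boundedness assumption is needed. The first moment is critical: for every higher moment the inequality fails, and we find the exact power of $\alpha$ that repairs it. We also show that, for bounded classes, the annealed entropy can exceed the expected entropy at a comparable radius by a factor of order $1/\alpha$, and by no more. Finally, we determine how far the covering-number bound can be improved. If it certifies accuracy $\xi_N$, the true expected gap is at least of order $\xi_N^2$, up to an additive $O(\ln N/N)$. One fixed class attains this order at every large sample size.

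## 1 Introduction

The gap between empirical and expected risks is usually bounded through one of two complexity measures: the covering number of the function class, or its Rademacher complexity [Van der Vaart and Wellner, 1996, Vapnik, 1998, Mendelson, 2003]. On a fixed sample, Dudley's integral and Sudakov's minoration relate the two. Generalization bounds, however, use their expectations over the sample, and the relation between these expectations is less well understood.

Write $\mathcal N$ for the random covering number. The *annealed entropy* $\ln\mathrm E\mathcal N$ governs the probability bounds [Vapnik, 1998]. The smaller *quenched entropy* $\mathrm E\ln\mathcal N$ and its in-probability version characterize uniform convergence [Vapnik and Chervonenkis, 1981, Giné and Zinn, 1984]. When $\mathcal N$ counts the dichotomies of a binary class, Boucheron et al. [2000] showed that the two entropies agree within a factor $1/\ln2$.

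Sudakov's minoration has been extended from Gaussian processes to Rademacher processes [Ledoux and Talagrand, 1991], selector processes [Pham, 2024] and unconditional log-concave vectors [Bednorz et al., 2026]. These results assume a deterministic separation of the index set. We know of no earlier version for the annealed entropy of a general real-valued class.

### 1.1 Motivation

Zhang [2013] gave Bennett-type covering-number bounds and argued that they converge at the rate $o(N^{-1/2})$. To reconcile this with Sudakov's minoration, he asked whether the entropy bounds for the empirical Rademacher complexity also apply to its expectation (Question Q2 of that paper). He suggested that the lower bound does not.

The rate $o(N^{-1/2})$ cannot hold at fixed confidence, by the central limit theorem for a single loss of positive variance. The question nevertheless points to a real gap. Averaging the classical minoration over the sample controls $\mathrm E\sqrt{\ln\mathcal N}$, while the generalization bound contains $\mathrm E\mathcal N$. Rare samples might therefore make the covering-number bound poor for a class with very small Rademacher complexity. We determine the extent to which this can happen.

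### 1.2 Overview of Main Results

The results concern three matters: (1) an annealed minoration; (2) its sharpness; (3) the room for improvement in covering-number bounds.

We first show that every minoration valid for fixed sets also holds, up to constants, for the expected covering number (Theorem 3.3). For the $\ell_1$ metric and an arbitrary class $\mathcal F$, this gives
$$\mathrm E\,\mathcal N\big(\mathcal F,\alpha,\ell_1(\mathbf Z_1^N)\big)\le 2\exp\{CN\mathcal R(\mathcal F)^2/\alpha^2\}$$
(Theorem 4.1). Question Q2 thus has a positive answer even for the annealed entropy.

Next, for the $s$-th moment of the covering number of a bounded class, $s\ge1$, the correct denominator is exactly $\alpha^{2s}$ (Theorem 4.4). The moment used in generalization bounds is the last one for which Sudakov's scaling survives. The result cannot be explained by closeness of the two entropies, since their worst ratio has order $1/\alpha$ (Theorem 4.5).

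Finally, the accuracy certified by the covering-number bound can be improved at most to its square, up to a term $O(\ln N/N)$. This holds for each class and each distribution, and the square is attained (Theorem 5.1).

### 1.3 Organization of the Paper

Section 2 fixes notation and recalls classical facts. Section 3 proves a deviation inequality under a change of measure, and Section 4 derives the minoration and its sharpness. Sections 5 and 6 treat generalization bounds and asymptotic convergence, and Section 7 concludes. Two deterministic covering lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathbf Z_1^N=(\mathbf z_1,\dots,\mathbf z_N)$ be i.i.d. with law $\mathrm P$ on a measurable space $\mathcal Z$. Let $\mathcal F$ be a nonempty countable class of measurable real functions. Countability serves only to ensure measurability. For integrable functions, put
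$$\mathrm Ef=\int f\,d\mathrm P,\qquad \mathrm E_Nf=\frac1N\sum_{n=1}^Nf(\mathbf z_n),\qquad G_N=\mathrm E\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|.$$
The letters $c,C,C_0$ denote positive absolute constants.

### 2.2 Complexity Measures

Equip $\mathbb R^N$ with the normalized norm $\|t\|_p=(\frac1N\sum_n|t_n|^p)^{1/p}$, where $1\le p<\infty$. For nonempty $S\subset\mathbb R^N$, let $\mathcal N_p(S,\alpha)$ be the least number of closed balls of radius $\alpha$ that cover $S$. The centers are arbitrary; requiring them to lie in $S$ costs at most a factor 2 in the radius. With independent uniform signs $\sigma_n$, define
$$r(S)=\mathrm E_\sigma\sup_{t\in S}\frac1N\sum_{n=1}^N\sigma_nt_n\in[0,\infty].$$

The trace of the class on the sample is
$$T_N=T(\mathbf Z_1^N)=\{(f(\mathbf z_1),\dots,f(\mathbf z_N)):f\in\mathcal F\}.$$
Thus $\mathcal N_p(T_N,\alpha)=\mathcal N(\mathcal F,\alpha,\ell_p(\mathbf Z_1^N))$. The empirical Rademacher complexity is $\mathcal R_N=r(T_N)$, and the Rademacher complexity is $\mathcal R=\mathcal R(\mathcal F)=\mathrm E\mathcal R_N$.

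Products and powers of vectors are coordinatewise, and $wS=\{wt:t\in S\}$. A diagonal map with entries in $[0,\lambda]$ has norm at most $\lambda$. Hence
$$0\le a\le\lambda b\quad\Longrightarrow\quad\mathcal N_p(aS,\lambda\alpha)\le\mathcal N_p(bS,\alpha).\tag{1}$$

### 2.3 Classical Bounds

For a class with range $[0,1]$ and $N\ge8/\xi^2$, the standard covering-number bound [Mendelson, 2003], in the form recalled by Zhang [2013, Eq. (7)], is
$$\Pr\Big\{\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|>\xi\Big\}\le B_N(\xi):=8\,\mathrm E\mathcal N_1(T_{2N},\xi/8)\,e^{-N\xi^2/32}.\tag{2}$$
Zhang's Bennett-type bound replaces the expectation by a supremum over samples. It also replaces the exponent by $N\Gamma(\xi/8)$, where $\Gamma(x)=x-(1+x)\ln(1+x)$. Since $\Gamma(x)\ge-x^2/2$ for $x\ge0$, that bound is never smaller than $B_N(\xi)$. We therefore work with (2).

We use Talagrand's minoration for a fixed set [Ledoux and Talagrand, 1991, Theorem 4.15]. Here $U_1$ and $U_2$ are the unit balls of the *unnormalized* $\ell_1$ and $\ell_2$ norms.

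**Theorem 2.1 (Talagrand)** *There is an absolute constant $K\ge1$ with the following property. If $S\subset\mathbb R^N$ is bounded, $b\ge Nr(S)$ and $\varepsilon>0$, then $S$ can be covered by at most $\exp(K^2b^2/\varepsilon^2)$ translates of $KbU_1+\varepsilon U_2$.*

The cited statement has an absolute value inside the supremum defining $r$. After translating $S$ to contain the origin, this changes $r(S)$ by at most a factor 2.

## 3 A Deviation Inequality under a Change of Measure

We bias the sample toward large covering numbers, and then shrink each coordinate by the factor by which it became more likely. The loss in covering number is offset by the likelihood ratio. At the same time, the shrunken trace has no more Rademacher complexity, on average, than an ordinary trace.

Fix $p\ge1$, $s\ge1$ and $\alpha>0$. Let $M$ be a bounded measurable function of the sample such that
$$1\le M\le\mathcal N_p(T_N,24\alpha).$$
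Put $A=(\mathrm EM^s)^{1/s}$. Let $\mathrm Q$ have density $L=M^s/A^s$ with respect to $\mathrm P^N$. Write $L_n(\mathbf z_1,\dots,\mathbf z_n)$ for the integral of $L$ over the last $N-n$ variables, so that $L_0=1$, and set
$$q_n=L_n/L_{n-1},\qquad w_n=\min\{1,1/q_n\}.$$
Then $q_n$ is the conditional density of $\mathbf z_n$ under $\mathrm Q$ given the earlier points, and
$$L=\prod_{n=1}^Nq_n,\qquad\int q_n(\mathbf z_1,\dots,\mathbf z_{n-1},\mathbf z)\,d\mathrm P(\mathbf z)=1.\tag{3}$$
An expectation without a subscript refers to the original i.i.d. law.

**Theorem 3.1** *With this notation,*
$$\mathrm E_{\mathrm Q}\sqrt{\frac{A}{\mathcal N_p(w^{1/s}T_N,\alpha)}}\le1.\tag{4}$$
*In particular, $\mathrm Q\{\mathcal N_p(w^{1/s}T_N,\alpha)\le Ae^{-t}\}\le e^{-t/2}$ for all $t>0$.*

**Proof.** Define $v_n=\max\{1,q_n/4\}$ and $u_n=\max\{1,v_n^{1/s}/3\}$. Since $1/v_n\le4w_n$,
$$u_n^{-1}\le3v_n^{-1/s}\le12w_n^{1/s},\qquad\prod_{n:u_n>1}3u_n\le\prod_{n}v_n^{1/s}.$$
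Apply Lemma A.1 to $S=u^{-1}T_N$, and then use (1):
$$M\le\mathcal N_p(u^{-1}T_N,12\alpha)\prod_nv_n^{1/s}\le\mathcal N_p(w^{1/s}T_N,\alpha)\prod_nv_n^{1/s}.$$
Because $M^s=A^s\prod_nq_n$, it follows that
$$\left(\frac{A}{\mathcal N_p(w^{1/s}T_N,\alpha)}\right)^{s/2}\le\prod_n\sqrt{v_n/q_n}.$$
Now $\sqrt{v_nq_n}=\max\{\sqrt{q_n},q_n/2\}\le(1+q_n)/2$. Therefore
$$\mathrm E_{\mathrm Q}\prod_n\sqrt{v_n/q_n}=\mathrm E\prod_n\sqrt{v_nq_n}\le\mathrm E\prod_n\frac{1+q_n}{2}=1.$$
The last equality follows from (3) by integrating out $\mathbf z_N,\dots,\mathbf z_1$ in turn. Since $s\ge1$, Jensen's inequality gives (4). The tail bound is Markov's inequality. ∎

Square roots of likelihood ratios are used in a similar way in density estimation [Barron and Cover, 1991]. The next lemma rests on the sequential coupling of Marton [1986].

**Lemma 3.2** *Draw the sample from $\mathrm Q$. Given the sample, let $\eta_1,\dots,\eta_N$ be independent Bernoulli variables with means $w_1,\dots,w_N$. Then*
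$$\mathrm E_{\mathrm Q}\,r(wT_N)\le\mathcal R,\tag{5}$$
*and, for every $\beta>0$,*
$$\mathrm E_{\mathrm Q}\mathrm E_\eta\ln\mathcal N_p(\eta T_N,\beta)\le\mathrm E\ln\mathcal N_p(T_N,\beta).\tag{6}$$

**Proof.** Construct triples $(\mathbf z_n,\eta_n,\mathbf y_n)$ successively. Given the earlier triples, write $q(\cdot)=q_n(\mathbf z_1,\dots,\mathbf z_{n-1},\cdot)$. Draw $\mathbf z_n$ with density $q$, and then $\eta_n$ with mean $w_n$. If $\eta_n=1$, put $\mathbf y_n=\mathbf z_n$. Otherwise draw $\mathbf y_n$ with density proportional to $(1-q)_+$.

The second case has conditional probability
$$\int(q-1)_+\,d\mathrm P=\int(1-q)_+\,d\mathrm P.$$
So the density of $\mathbf y_n$, given the earlier triples, is $\min\{q,1\}+(1-q)_+=1$. Thus $\mathbf Y_1^N=(\mathbf y_1,\dots,\mathbf y_N)$ has law $\mathrm P^N$. The pair $(\mathbf Z_1^N,\eta)$ has the law in the statement, and
$$\eta T(\mathbf Z_1^N)=\eta T(\mathbf Y_1^N).$$
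Inequality (6) now follows from (1).

For any $S$, averaging the signs with $\eta_n=0$ inside the supremum gives $r(\eta S)\le r(S)$. Also, $a\mapsto r(aS)$ is convex. Hence
$$\mathrm E_{\mathrm Q}\,r(wT_N)\le\mathrm E_{\mathrm Q}\mathrm E_\eta\,r(\eta T_N)\le\mathrm E\,r(T(\mathbf Y_1^N))=\mathcal R.\qquad∎$$

Together, these two results reduce an expected covering number to the covering number of one fixed set.

**Theorem 3.3** *For every class $\mathcal F$ with $\mathcal R<\infty$, every $p\ge1$ and every $\alpha>0$,*
$$\mathrm E\mathcal N_p(T_N,24\alpha)\le2\sup\{\mathcal N_p(S,\alpha):S\subset\mathbb R^N,\ r(S)\le4\mathcal R\}.\tag{7}$$

**Proof.** By (5), $\mathrm Q\{r(wT_N)>4\mathcal R\}\le1/4$. By Theorem 3.1, the event $\mathcal N_p(w^{1/s}T_N,\alpha)<A/2$ has probability at most $2^{-1/2}$. Since $1/4+2^{-1/2}<1$, some sample satisfies
$$r(wT_N)\le4\mathcal R\quad\text{and}\quad\mathcal N_p(w^{1/s}T_N,\alpha)\ge A/2.\tag{8}$$
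Take $s=1$ and $M=\min\{m,\mathcal N_p(T_N,24\alpha)\}$. The set $S=wT_N$ shows that $\mathrm EM$ is at most the right side of (7). Let $m\to\infty$. ∎

## 4 Annealed Bounds of Rademacher Complexity

### 4.1 The Minoration

**Theorem 4.1** *For every class $\mathcal F$ with $\mathcal R<\infty$, every $N\ge1$ and every $\alpha>0$,*
$$\mathrm E\mathcal N_1(T_N,\alpha)\le2\exp\Big\{C_0\frac{N\mathcal R^2}{\alpha^2}\Big\},\tag{9}$$
$$\mathrm E\mathcal N_2(T_N,\alpha)\le2\exp\Big\{C_0\frac{N\mathcal R^2}{\alpha^2}\ln\Big(e+\min\Big\{N,\frac{\alpha^2}{\mathcal R^2}\Big\}\Big)\Big\}.\tag{10}$$

**Proof.** Use Theorem 3.3 at radius $\alpha/24$. Bound the supremum by Lemma A.2, with $x=96\mathcal R/\alpha$. ∎

The logarithm in (10) is inherited from the fixed-set inequality, where the coordinate unit vectors show that it is needed. Section 3 applies unchanged to Gaussian multipliers. With the Gaussian complexity in place of $\mathcal R$, Sudakov's original inequality therefore gives (10) without the logarithm.

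Combining (10) with Dudley's integral and Jensen's inequality gives
$$\frac{c}{\sqrt{\ln(e+N)}}\sup_{\alpha>0}\alpha\sqrt{\frac{\ln_+\big(\frac12\mathrm E\mathcal N_2(T_N,\alpha)\big)}{N}}\le\mathcal R\le\inf_{\epsilon>0}\Big\{4\epsilon+12\int_\epsilon^\infty\sqrt{\frac{\ln\mathrm E\mathcal N_2(T_N,\alpha)}{N}}\,d\alpha\Big\}.$$
This is the two-sided estimate of Question Q2, with the expected covering number on both sides.

### 4.2 Large-deviation Case

In the following class, rare samples determine the expected covering number.

**Example 4.2** Let $\mathrm P$ be uniform on $[0,1]$ and let $0<\delta\le1$. Let $\mathcal F_\delta$ consist of the functions $h\mathbf 1_{[0,\delta]}$, where $h$ is a step function with rational breakpoints and rational values in $[0,1]$.

Let $k$ be the number of sample points in $[0,\delta]$. Almost surely, the closure of $T_N$ is $[0,1]^k\times\{0\}^{N-k}$, up to the order of coordinates. Hence $\mathcal R_N=k/(2N)$ and $\mathcal R=\delta/2$.

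A $\|\cdot\|_1$-ball of radius $\alpha$ has volume $(2\alpha N)^N/N!\le(2e\alpha)^N$. Since $k=N$ has probability $\delta^N$, for every $s>0$,
$$\big(\mathrm E\mathcal N_1(T_N,\alpha)^s\big)^{1/s}\ge\Big(\frac{\delta^{1/s}}{2e\alpha}\Big)^N.\tag{11}$$

**Remark 4.3** Averaging the fixed-sample bound $\mathcal N_1(T_N,\alpha)\le\exp(CN\mathcal R_N^2/\alpha^2)$ cannot prove (9), even if the law of $\mathcal R_N$ is known exactly. Take $\delta=\alpha^2$ in Example 4.2, with $\alpha$ small. Then $\mathcal R_N\ge\alpha$ with probability at least $\alpha^{2\lceil2\alpha N\rceil}$. For $C\ge1$ and large $N$, the averaged bound exceeds $e^{N/2}$. In contrast, (9) gives $2e^{C_0\alpha^2N/4}$.

**Theorem 4.4** *Let $s\ge1$.*

*(a) For every class with range $[0,1]$ and every $\alpha>0$,*
$$\big(\mathrm E\mathcal N_1(T_N,72\alpha)^s\big)^{1/s}\le2\exp\{CN\mathcal R^2/\alpha^{2s}\}.\tag{12}$$

*(b) For every $0<\alpha\le1/15$, there is a class with range $[0,1]$ such that, for all $N$,*
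$$\mathcal R=\tfrac12(15\alpha)^s\quad\text{and}\quad\big(\mathrm E\mathcal N_1(T_N,\alpha)^s\big)^{1/s}\ge e^N.$$
*Consequently, the power $2s$ in (12) cannot be lowered, even if all constants may depend on $s$.*

**Proof.** (a) Apply Section 3 at radius $3\alpha$, with $M=\mathcal N_1(T_N,72\alpha)$. This function is bounded because $T_N\subset[0,1]^N$. Fix a sample satisfying (8).

By considering the cases $w_n^{1/s}\le\alpha$ and $w_n^{1/s}>\alpha$, we see that
$$w_n^{1/s}\le\alpha+\alpha^{1-s}w_n.$$
Suppose that $t,t'\in T_N$ and that $wt,wt'$ lie in one ball of radius $\alpha^s$. Then
$$\|w^{1/s}(t-t')\|_1\le\alpha+2\alpha^{1-s}\alpha^s=3\alpha.$$
Therefore
$$A/2\le\mathcal N_1(w^{1/s}T_N,3\alpha)\le\mathcal N_1(wT_N,\alpha^s).$$
Since $r(wT_N)\le4\mathcal R$, Lemma A.2 gives (12).

(b) Take $\delta=(15\alpha)^s$ in (11) and use $15>2e^2$. If (12) held with a power $2\kappa<2s$, then letting $N\to\infty$ would give $1\le C'\alpha^{2(s-\kappa)}$, with $C'$ independent of $\alpha$. This fails for small $\alpha$. ∎

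By (9) and Markov's inequality, the empirical entropy satisfies
$$\Pr\{\ln\mathcal N_1(T_N,\alpha)\ge C_0N\mathcal R^2/\alpha^2+t\}\le2e^{-t}.$$
The coefficient of $t$ in the exponent is optimal. A bound $C'e^{-\lambda t}$ with $\lambda>1$ would control the moments $1<s<\lambda$ with denominator $\alpha^2$, contrary to Theorem 4.4.

### 4.3 Annealed and Quenched Entropies

The same method gives a real-valued counterpart of the comparison of Boucheron et al. [2000]. Their constant factor must be replaced by a factor of order $1/\alpha$.

**Theorem 4.5** *For every class with range $[0,1]$, every $p\ge1$ and every $\alpha>0$,*
$$\ln\mathrm E\mathcal N_p(T_N,72\alpha)\le\lceil1/\alpha\rceil\,\mathrm E\ln\mathcal N_p(T_N,\alpha).\tag{13}$$
*For $p=1$, the order $1/\alpha$ is optimal whatever constant replaces 72. More precisely, if $\lambda\ge1$, $\alpha\le1/(15\lambda)$ and $N\ge1/\alpha$, then some class with range $[0,1]$ satisfies*
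$$\ln\mathrm E\mathcal N_1(T_N,\lambda\alpha)\ge N,\qquad\mathrm E\ln\mathcal N_1(T_N,\alpha)\le15\lambda\ln(1+8\lambda)\,\alpha N.\tag{14}$$

**Proof.** Apply Theorem 3.1 at radius $3\alpha$, with $s=1$ and $M=\mathcal N_p(T_N,72\alpha)$. Jensen's inequality gives
$$\ln A\le\mathrm E_{\mathrm Q}\ln\mathcal N_p(wT_N,3\alpha).\tag{15}$$

We approximate $w$ by an average of $m=\lceil1/\alpha\rceil$ coordinate projections, using systematic sampling. Let $\theta_1,\dots,\theta_N$ be i.i.d. uniform on $[0,1)$ and independent of the sample. For $1\le j\le m$, let $\eta^j_n$ indicate that the fractional part of $\theta_n+j/m$ is less than $w_n$.

Each vector $\eta^j$ has the law required in Lemma 3.2. Moreover, $\sum_j\eta_n^j\ge\lfloor mw_n\rfloor$, so
$$w_n\le\alpha+\frac1m\sum_{j=1}^m\eta_n^j.$$
Choose a minimal $\alpha$-cover of each $\eta^jT_N$. Assign to each $t\in T_N$ one ball containing $\eta^jt$ for every $j$. If $t$ and $t'$ receive the same assignment, then
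$$\|w(t-t')\|_p\le\alpha+\frac1m\sum_j\|\eta^j(t-t')\|_p\le3\alpha.$$
Hence $\mathcal N_p(wT_N,3\alpha)\le\prod_j\mathcal N_p(\eta^jT_N,\alpha)$. Now (15) and (6) give (13).

For (14), take $\mathcal F_\delta$ with $\delta=15\lambda\alpha$. The first inequality follows from (11). For the second, if $k\ge1$, divide each of the $k$ free coordinates into $\lceil k/(2\alpha N)\rceil$ equal intervals. Their midpoints give an $\alpha$-cover, so
$$\ln\mathcal N_1(T_N,\alpha)\le k\ln\Big(1+\frac{k}{2\alpha N}\Big).$$
For any function $\phi$, we have $\mathrm E[k\phi(k)]=N\delta\,\mathrm E\phi(1+k')$, where $k'$ is binomial with parameters $N-1$ and $\delta$. By Jensen's inequality,
$$\mathrm E\ln\mathcal N_1(T_N,\alpha)\le N\delta\ln\Big(1+\frac{1+N\delta}{2\alpha N}\Big)\le N\delta\ln(1+8\lambda).\qquad∎$$

## 5 Limits of Covering-number Generalization Bounds

We first express (9) in terms of $G_N$. Suppose that all the means $\mathrm Ef$ lie in an interval of length $D>0$. By desymmetrization [Van der Vaart and Wellner, 1996, Lemma 2.3.6], the class $\{f-\mathrm Ef:f\in\mathcal F\}$ has Rademacher complexity at most $2G_N$. Covering this class and the interval separately, each at radius $\alpha/2$, gives
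$$\mathrm E\mathcal N_1(T_N,\alpha)\le2\lceil D/\alpha\rceil\exp\{16C_0NG_N^2/\alpha^2\}.\tag{16}$$

Define the accuracy certified by (2) as
$$\xi_N=\inf\{\xi>0:B_N(\xi)\le1/2\}.$$
The function $B_N$ is decreasing, and $B_N(\xi)\le1/2$ implies the condition $N\ge8/\xi^2$ in (2).

**Theorem 5.1** *(a) For every class with range $[0,1]$, every distribution and every $N$,*
$$G_N\ge c\,\xi_N^2-\frac{\ln(2N)}{N}.\tag{17}$$

*(b) There are one class with range $[0,1]$ and one distribution such that, for all $N\ge4$,*
$$\xi_N\ge\tfrac12N^{-1/4}\quad\text{and}\quad G_N\le2N^{-1/2}\le8\xi_N^2.$$

**Proof.** (a) Apply (16) to $2N$ points, with $D=1$ and $\alpha=\xi/8$. Splitting the sample in half shows that $G_{2N}\le G_N$. Thus
$$B_N(\xi)\le16\lceil8/\xi\rceil\exp\Big\{2^{11}C_0\frac{NG_N^2}{\xi^2}-\frac{N\xi^2}{32}\Big\}.$$
Choose $\xi^2=C(G_N+\ln(2N)/N)$, where $C\ge640$ and $C^2\ge2^{17}C_0$. The exponent is then at most $-N\xi^2/64\le-10\ln(2N)$. Also $\lceil8/\xi\rceil\le9\sqrt N$. So
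$$B_N(\xi)\le144\sqrt N\,(2N)^{-10}<1/2,$$
which proves (17).

(b) We use a standard type of multiscale class. Let $\mathrm P$ be uniform on $[0,1)$. Let $\mathcal H_j$ consist of the functions with values in $\{0,2^{-j}\}$ that are constant on each of $4^j$ equal intervals. Put $\mathcal F=\bigcup_{j\ge1}\mathcal H_j$.

The gap over $\mathcal H_j$ is
$$X_j=2^{-j-1}\sum_I|\mathrm E_N\mathbf 1_I-\mathrm P(I)|,$$
where the sum runs over these intervals. By Cauchy–Schwarz, $\mathrm EX_j\le1/(2\sqrt N)$. Changing one sample point changes $X_j$ by at most $2^{-j}/N$, so the Efron–Stein inequality gives $\operatorname{Var}X_j\le4^{-j}/N$. Therefore
$$G_N\le\sup_j\mathrm EX_j+\sum_j\sqrt{\operatorname{Var}X_j}\le2/\sqrt N.$$

For the lower bound on $\xi_N$, let $j\ge1$ be the least integer with $16^j\ge N$, and put $d=4^j$. Then $d\le4\sqrt N\le2N$. Let $\pi_1,\dots,\pi_d$ be the empirical masses of the intervals on $2N$ points. Since
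$$\mathrm E\sum_i\pi_i^2\le\frac1d+\frac1{2N}\le\frac2d,$$
the event $\sum_i\pi_i^2\le4/d$ has probability at least $1/2$.

Fix a sample in this event and fix $g\in\mathcal H_j$. The distance from $g$ to a uniformly random member of $\mathcal H_j$ is $2^{-j}\sum_i\pi_ib_i$, with independent fair bits $b_i$. By Hoeffding's inequality, it is at most $2^{-j}/4$ with probability at most $e^{-d/32}$. Every ball of radius $2^{-j}/8$ thus contains at most this fraction of $\mathcal H_j$. Consequently,
$$B_N(2^{-j})\ge4\exp\{(4^j-N4^{-j})/32\}\ge4.$$
Hence $\xi_N\ge2^{-j}\ge\frac12N^{-1/4}$. ∎

Part (a) concerns the true gap for the given class and distribution, so it limits every method of bounding that gap. For example, if $\xi_N$ has order $N^{-a}$ with $0<a<1/2$, then $G_N$ cannot be $o(N^{-2a})$. The expectation in (2) is essential here. The uniform entropy number does not depend on $\mathrm P$, while $G_N=0$ whenever $\mathrm P$ is a point mass.

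## 6 Asymptotic Convergence

Zhang [2013, Theorem 6.1] states that a finite limiting entropy per sample point implies uniform convergence. Finiteness is not enough. Every class with range $[0,1]$ has entropy at most $N\ln\lceil1/\alpha\rceil$, including the class $\mathcal F_1$ of Example 4.2, for which $G_N=1$. The limit has to vanish. By (16), this criterion can be stated in annealed form even for unbounded losses.

**Theorem 6.1** *Suppose that $\sup_{f\in\mathcal F}|f|$ is integrable. Then $G_N\to0$ if and only if*
$$\frac1N\ln\mathrm E\mathcal N_1(T_N,\alpha)\to0\quad\text{for every }\alpha>0.\tag{18}$$
*For every $s>1$, the equivalence fails if $\mathcal N_1$ is replaced by $\mathcal N_1^s$.*

**Proof.** The means $\mathrm Ef$ are bounded, so (16) gives necessity.

Conversely, (18) and Markov's inequality imply that $N^{-1}\ln\mathcal N_1(T_N,\alpha)\to0$ in probability for every $\alpha>0$. For a countable class with an integrable envelope, this implies $G_N\to0$ by the classical random entropy theorem [Van der Vaart and Wellner, 1996, Theorem 2.4.3].

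Finally, take $g\ge0$ with $\mathrm Eg<\infty=\mathrm Eg^s$, and let $\mathcal F=\{tg:t\in[0,1]\cap\mathbb Q\}$. Then $G_N=\mathrm E|\mathrm E_Ng-\mathrm Eg|\to0$. However, $\mathcal N_1(T_N,\alpha)\ge\mathrm E_Ng/(2\alpha)$, so its $s$-th moment is infinite for every $N$. ∎

## 7 Conclusion

Sudakov's minoration holds between the expected Rademacher complexity and the expected covering number, for arbitrary real-valued classes. It holds even though rare samples can inflate the annealed entropy by a factor of order $1/\alpha$, and it fails for every moment above the first. As a result, the accuracy given by the covering-number bound can be improved at most to its square, up to a term $O(\ln N/N)$, and this limit is attained. We have not optimized the absolute constants.

## Appendix A: Two Covering Lemmas

The first lemma is a standard volume argument, restricted to the coordinates that are stretched. The restriction avoids a factor $3^N$.

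**Lemma A.1** *For $S\subset\mathbb R^N$, $u\in[1,\infty)^N$ and $\beta>0$,*
$$\mathcal N_p(uS,2\beta)\le\mathcal N_p(S,\beta)\prod_{n:u_n>1}3u_n.$$

**Proof.** Let $I=\{n:u_n>1\}$, which we may assume is nonempty. Let $B$ be the ball of radius $\beta$ about the origin. It suffices to cover $uB$ by at most $\prod_{n\in I}3u_n$ balls of radius $2\beta$.

Put $B_I=B\cap\mathbb R^I$ and $V=uB_I$. Then $V$ is convex and contains $B_I$, so $V+\frac12B_I\subset\frac32V$. By comparing volumes in $\mathbb R^I$, a subset of $V$ with pairwise distances greater than $\beta$ has size at most
$$\frac{\operatorname{vol}(\frac32V)}{\operatorname{vol}(\frac12B_I)}=\prod_{n\in I}3u_n.$$
A maximal such subset is a $\beta$-cover of $V$. Every point of $uB$ is the sum of a point of $V$ and a vector of norm at most $\beta$ supported outside $I$. The same subset is therefore a $2\beta$-cover of $uB$. ∎

The second lemma records known consequences of Theorem 2.1 in our normalization.

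**Lemma A.2** *If $r(S)\le x\alpha$ with $0\le x<\infty$, then*
$$\ln\mathcal N_1(S,\alpha)\le CNx^2,\qquad\ln\mathcal N_2(S,\alpha)\le CNx^2\ln\big(e+\min\{N,x^{-2}\}\big).$$

**Proof.** Since $r(S)$ is finite, $S$ is bounded. Put $y=2Kx$, $b=Nx\alpha$ and $\varepsilon=\alpha\sqrt N/2$. By Theorem 2.1, at most $e^{Ny^2}$ translates of $KbU_1+\varepsilon U_2$ cover $S$. Every $t\in\varepsilon U_2$ satisfies $\|t\|_1\le\|t\|_2\le\alpha/2$. It remains to cover $KbU_1$ at radius $\alpha/2$.

For $p=1$, this set is a ball of radius $y\alpha/2$. One ball suffices if $y\le1$. Otherwise the volume bound gives $(1+2y)^N\le e^{2Ny^2}$ balls.

For $p=2$, one ball suffices if $Ny^2\le1$. Otherwise we use Maurey's sampling argument with $k=\lceil Ny^2\rceil\le2Ny^2$. Each $t\in KbU_1$ is the mean of a random vertex of $KbU_1$. An average of $k$ independent copies has expected squared Euclidean distance at most $K^2b^2/k\le\varepsilon^2$ from $t$. The averages of $k$ vertices thus form the required cover. Their number is at most
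$$\binom{2N+k}{k}\le\big(e(1+2N/k)\big)^k.$$
Since $N/k\le\min\{N,x^{-2}\}$, the claim follows. ∎
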